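\documentclass[letterpaper,twocolumn,english,prl,aps]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\var}{\operatorname{var}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\begin{document}

\title{Networks of Unstable Attractors Can Bifurcate Directly to Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Networks of unstable attractors in pulse-coupled oscillators are expected to become heteroclinic networks when a partial reset of strength $c>0$ makes the dynamics locally invertible. We show that this can fail and that chaos can appear instead. For homogeneous excitatory networks with concave rise function and moderate delay and coupling, we derive a necessary condition for a link to survive as a heteroclinic connection. For every number $N\ge3$ of units and an open set of parameters, we find $N$ mutually linked unstable attractors that violate it pairwise. For three leaky integrate-and-fire units with parameters near an explicit point, we prove that a closed network of unstable attractors bifurcates to a strange attractor. Chaos is present for every sufficiently small $c>0$, with bounded switching times and a largest Lyapunov exponent of order $1/\ln(1/c)$.
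\end{abstract}

\maketitle

Many dynamical systems move through a sequence of states and linger near each of them. A standard explanation is a network of saddles joined by heteroclinic connections, which symmetry can make robust \cite{Krupa}. Trajectories attracted to such a network switch ever more slowly. Switching that keeps its pace, or has irregular timing, is usually attributed to noise or to perturbations that break the connections \cite{Morrison}.

Oscillators coupled by delayed pulses \cite{MS,TWG} offer a second mechanism. A strong pulse resets several units to the same value and erases their differences. Sets of positive volume may then collapse onto a saddle periodic orbit, which becomes an \emph{unstable attractor} \cite{TWG,AT}. Such attractors exist robustly for three or more units, and they can be linked to each other \cite{Broer}.

Kirst and Timme \cite{KT} related the two mechanisms through a partial reset, which retains a fraction $c$ of the supra-threshold input. For four units they showed that two unstable attractors at $c=0$ become a heteroclinic cycle for $c>0$. They stated, without proof, that every link in a larger network of attractors undergoes the same change. Neves and Timme \cite{NT} derived transition rules for five units and likewise expected heteroclinic switching when the reset is softened. However, a link only requires that units are synchronized somewhere along the way. It has apparently not been asked what becomes of a link if this happens \emph{during} the switch.

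Here we show that, under a mild condition, such a link cannot become a heteroclinic connection, and that such links occur robustly for every $N\ge3$. We then determine what replaces them in a network of three integrate-and-fire units. The partial reset leaves a difference of order $c$ between the merging units. The next saddle amplifies this difference, and with it the memory of the previous switch. The result is chaos that starts at $c=0$ and, for small $c$, has no periodic windows.

We use the homogeneous model of Ref.~\cite{KT}. Each of $N$ units has a phase with $d\phi_i/dt=1$ and a potential $u_i=U(\phi_i)$. The rise function is smooth on $[0,1]$, with $U'>0$, $U(0)=0$ and $U(1)=1$. A unit with $u_i\ge1$ fires and is reset according to
\begin{equation}
u_i\mapsto c\,(u_i-1),\qquad 0\le c\le1 .
\end{equation}
After a delay $\tau>0$ its pulse raises the potential of every other unit by $\varepsilon>0$. Simultaneous pulses are added before the threshold is tested. Values of $U$ outside $[0,1]$ play no role.

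Volumes refer to the phases at a moment when no pulse is in transit. A periodic orbit is an unstable attractor if its basin has positive volume while almost all states in some neighborhood leave that neighborhood. There is a \emph{link} $A\to B$ if every neighborhood of $A$ meets the basin of $B$ in positive volume. A network of attractors is \emph{closed} if their basins cover almost all of a neighborhood of each member, cf.~\cite{AT}.

A \emph{cluster} of a periodic orbit is a maximal set of units that always fire together. It is \emph{active} if no pulse arrives at any of its firing times. A \emph{connection} from $A$ to $B$ is a trajectory whose spike times, seen in a sliding window of any fixed length and up to a common shift, approach those of $A$ as $t\to-\infty$ and those of $B$ as $t\to\infty$. Every heteroclinic connection has this property. Our first result is that active clusters must be inherited.

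(I) \emph{Let $U$ be concave, $0<c\le1$, and}
\begin{equation}
U(\tau)+(N-1)\varepsilon<1 .\label{eq:mild}
\end{equation}
\emph{Let $A$ and $B$ be periodic orbits, with all interspike intervals on $A$ longer than $\tau$. If there is a connection from $A$ to $B$, then each active cluster of $B$ is contained in a cluster of $A$.}

The argument adapts the order preservation estimates known for $c=0$ \cite{Wu}. Concavity enters through one observation. While two units receive the same input and do not fire, their order is strictly preserved, the difference of their potentials does not grow, and the difference of their phases does not shrink.

First, all interspike intervals on the connection exceed $\tau$. This is true in the distant past. Suppose the first exception is a unit firing at $s$ and again at $s'\le s+\tau$. The pulses it receives in $[s,s']$ were sent in $[s-\tau,s]$, so at most one comes from each other unit. Its reset value is at most $\varepsilon$ times the number of pulses arriving at $s$. Comparison with a free unit bounds its potential at $s'$ by the left side of \eqref{eq:mild}, a contradiction.

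Second, units cannot merge. Call $i$ and $j$ synchronized at time $t$ if they have equal potentials and the same spike times in $(t-\tau,t]$. Assume this, and let $s_i\le s_j$ be their last spike times.

Suppose $s_i<s_j$, so that $s_j\le t-\tau$. If $m$ pulses from third units arrive at $s_j$, then just afterwards $u_i>m\varepsilon$. Also $u_j\le m\varepsilon$, with one more $\varepsilon$ allowed if the pulse of $i$ arrives at that instant. Hence on $[s_j,s_j+\tau)$ we have $u_j-u_i<0$ before the pulse of $i$ arrives and $u_j-u_i<\varepsilon$ afterwards. At $s_j+\tau$ unit $i$ gains $\varepsilon$. Thus $u_i>u_j$ from then until $t$, a contradiction.

So $s_i=s_j$, and the two units have had equal input since. Their reset values were therefore equal. As $c>0$, they were synchronized just before $s_i$ as well. By induction they have always fired together.

Third, let $i$ and $j$ belong to an active cluster of $B$. At late times they fire at times $s$ and $s+g$, with $g\to0$ and with no pulse arriving in a fixed interval around $s$. Both are reset to zero. Suppose $g>0$, with $i$ ahead. Their phase difference at $s+g$ is $g$. From then on their inputs agree, except that $j$ is kicked at $s+\tau$ and $i$ at $s+g+\tau$. For small $g$ both kicks precede their next spikes. Postponing the kick of $j$ to $s+g+\tau$ makes the inputs equal and can only raise $u_j$ at that time. So the phase difference stays at least $g$, and the next spike gap is at least $g$. This contradicts $g\to0$. The two units are therefore synchronized at some time, hence at all earlier times, hence on $A$. This proves (I).

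The cycle of Ref.~\cite{KT} passes this test, because its two pairs only exchange roles. Now let $A_i$ denote an orbit on which all units except $i$ form an active cluster, whose pulses make unit $i$ fire on arrival. Links between such orbits fail the test. They were observed numerically for five units in Ref.~\cite{NT}. We establish them for all $N$, with the rise function used in Ref.~\cite{KT}.

(II) \emph{Let $U(\phi)=b^{-1}\ln[1+(e^b-1)\phi]$ and $N\ge3$. For a non-empty open set of parameters $(b,\varepsilon,\tau)$, the orbits $A_1,\dots,A_N$ are unstable attractors at $c=0$, with links $A_i\to A_j$ for all $i\ne j$. For all small $c>0$ the orbits persist, but there is no connection between two different ones.}

Put $x=e^{bu}$ and multiply time by $e^b-1$. Then $\dot x=1$, the threshold is $\Theta=e^b$, the delay is $d=(e^b-1)\tau$, and a pulse multiplies $x$ by $q=e^{b\varepsilon}$. At $c=0$ the reset value is $1$. Define $Q=q^{N-2}$, $\kappa=Q(2q-1)$ and
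\begin{align*}
\ell&=d+\Theta(1-1/q),\\
\alpha&=qQ(1+d)+qd-1-d,\\
\beta&=qQ(1+2d)-Q(1+d).
\end{align*}
A unit that lags behind a firing unit by an amount in $(d,\ell]$ is triggered by that unit's pulse. We require
\begin{equation}
\begin{gathered}
qQ(1+2d)<\Theta,\qquad \alpha<\ell<\beta,\\
\beta-\ell<(q-1)(Q-1)(1-1/\kappa)\,d .
\end{gathered}\label{eq:open}
\end{equation}
These conditions hold if $(q-1)d>1$ and $\Theta$ is slightly below the value at which $\ell=\beta$. Indeed $\beta-\alpha=(Q-1)[(q-1)d-1]$, and that value of $\Theta$ exceeds $qQ(1+2d)$ by $qd(Q-1)/(q-1)$. For $N=3$ an example is $b=4.2$, $\varepsilon=0.04$, $\tau=0.25$.

If the cluster fires at time $0$ and unit $N$ at time $d$, the lag of unit $N$ at time $2d$ is $\alpha\in(d,\ell)$. Hence $A_N$ exists. Now let unit 1 lead units $2,\dots,N-1$ by $g\in(0,d)$, and let unit $N$ lag by $w\in(d,\ell)$. At time $2d$ after the spike of unit 1,
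\begin{align*}
x_1&=qQ(1+d+g)+q(d-g),\\
x_2&=qQ(1+d-g)+Qg+q(d-g),\\
x_N&=Q(1+g)+d-g,
\end{align*}
all below $\Theta$. The new lags are
\[
g'=\kappa g,\qquad w'=\beta-(q-1)(Q-1)(d-g),
\]
and $w'>\max(g',d)$.

Choose an arbitrarily small $g$ that is eventually mapped slightly above $d/\kappa$. By \eqref{eq:open}, one cycle later $d<g'<w'<\ell$. The next pulse of unit 1 then resets \emph{all} other units together. The same happens for an open set of nearby initial states, because the pulses of units $2,\dots,N-1$ have been sub-threshold so far and act continuously.

Let $y$ be the time since the last spike of unit 1 when the new cluster fires. Initially $y=d$. As long as $qQ(1+y+d)<\Theta$, unit 1 fires by itself at $s=d+\Theta-qQ(1+y+d)$ after the cluster, and
\[
\begin{aligned}
y'&=d+\Theta-q[Q(1+d)+s]\\
&=d+q(\beta-\ell)+q^2Q(y-d).
\end{aligned}
\]
So $y$ grows geometrically. The lag of unit 1 behind the cluster is $q[Q(1+d)+s]-1-d>\alpha>d$, so it never fires before the pulses of the cluster arrive. After finitely many cycles they trigger it, and the trajectory is on $A_1$. This gives $A_N\to A_1$, and symmetry gives the other links.

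Near $A_N$, any nonzero gap within the cluster grows by at least the factor $q$ per cycle. This follows from the third step of (I), since the common pulse of unit $N$ multiplies phase differences by $q$. So the $A_i$ are unstable attractors.

For small $c>0$ the lag map $w\mapsto\alpha+1-[qQ(\Theta-w+d)/\Theta]^c$ has a fixed point near $\alpha$, so the orbits persist with unchanged spike times. The first condition in \eqref{eq:open} implies \eqref{eq:mild}. For $j\ne i$ the active cluster of $A_j$ contains unit $i$ and at least one other unit, whereas unit $i$ fires alone on $A_i$. Now (I) completes the proof of (II).

What replaces the links? We answer this for $N=3$ leaky integrate-and-fire units, for which even the partial reset is linear in suitable variables. Let
\begin{equation}
\begin{gathered}
U(\phi)=\frac{1-Z^{-\phi}}{1-Z^{-1}},\\
D=Z^{\tau},\qquad k=(Z-1)D\varepsilon ,
\end{gathered}
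\end{equation}
and put $p=Z-k-kD$, $\Lambda=Z+k$, $\lambda=\Lambda/p$ and $t_*=\ln p/(\ln Z\ln\lambda)$. Our reference point is
\begin{equation}
(Z,k,D)=(36,\,1,\,4.038),\label{eq:ref}
\end{equation}
that is, $\tau\approx0.389$ and $\varepsilon\approx0.0071$. There $p=30.962$, $\lambda\approx1.195$ and $t_*\approx5.4$. Below, $C$ denotes constants independent of $c$.

(III) \emph{For all $(Z,k,D)$ sufficiently close to \eqref{eq:ref} there are a neighborhood $\mathcal V$ of $A_1\cup A_2\cup A_3$ and $c_0>0$ with the following properties.}

(a) \emph{At $c=0$ the $A_i$ form a closed network of mutually linked unstable attractors. Almost every state in $\mathcal V$ reaches one of them in finite time.}

(b) \emph{For every $c\in(0,c_0)$, every trajectory that starts in $\mathcal V$ with the pair not exactly synchronized switches forever. The units take the role of the single unit in cyclic order. The time between two switches is at most $t_*\ln(1/c)+C$, and the trajectory has a positive Lyapunov exponent.}

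(c) \emph{Identify states that differ by a relabeling of the units. Then almost all of these trajectories are distributed according to one ergodic measure $\mu_c$ of the map from switch to switch. Its entropy is at least $\ln4$. As $c\to0$, their mean switching time $\bar T$ and largest Lyapunov exponent $\chi$ satisfy}
\begin{equation}
\begin{gathered}
\bar T=[\pi(a)+o(1)]\,t_*\ln(1/c),\\
\chi=[\gamma(a)+o(1)]/\bar T,\qquad a=\log_\lambda c .
\end{gathered}\label{eq:law}
\end{equation}
\emph{Here $\pi$ and $\gamma$ are continuous functions of period one, with $0.6<\pi\le1$ and $\gamma\ge\ln4$.}

We first derive the switching map exactly, then show that it is expanding, and finally determine its statistics. All numbers are evaluations of the displayed formulas at \eqref{eq:ref}. The finitely many numerical inequalities that we use are strict, so the proof covers nearby parameters.

Measure time by the clock $T=Z^t$ and put $X_i=Z^{t+1-\phi_i}$. Between events $X_i$ is constant. A pulse sent at clock value $T$ arrives at $DT$ and lowers $X_i$ by $kT$. Unit $i$ fires when $X_i\le T$, and then $X_i\mapsto ZT-c(T-X_i)$. These rules are linear and homogeneous.

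Take the section where unit 1 reaches threshold by itself and no pulse is in transit. Normalize the state to $(X_1,X_2,X_3)=(1,1+g,w)$, with $0\le g<D-1$ and $w>D$. Unit 2 fires at $1+g$. Let unit 3 fire at $T$. We need three types of cycle.

In type 1, $g>0$ and $w\le D+k$. The first pulse triggers unit 3, and
\[
T=D,\quad X_3'=ZD-k(1+g)-c(D+k-w).
\]
In type 2, $0<w-k-D(1+g)\le k(1+g)$. The second pulse triggers it, and
\[
T=D(1+g),\quad X_3'=ZT-c[T+k(2+g)-w].
\]
For $g=0$ this formula covers all $D<w\le D+2k$. In type 0, $w-k(2+g)>D(1+g)$. Unit 3 fires by itself, and
\[
T=w-k(2+g),\quad X_3'=ZT .
\]
In all three cases
\begin{equation}
X_1'=Z-k(1+g)-kT,\quad X_2'-X_1'=\Lambda g .\label{eq:pair}
\end{equation}
The trajectory returns to the section with the units in the same order if $DT<X_1'\le X_2'<X_3'$.

The orbit $A_3$ is the fixed point with $g=0$ and $w=[ZD-c(D+2k)]/(p-c)\approx4.70$. Let $\mathcal V$ consist of the states with $g<0.1$ and $D<w<D+k$, together with their relabelings.

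Type 1 cycles always return to the section, because $X_1'=p-kg>27.9>D^2$ and
\begin{equation}
X_3'-X_2'=\Lambda(D-1-g)+k-c(D+k-w)\label{eq:diff}
\end{equation}
is positive. They act as
\[
\begin{gathered}
g'=\frac{\Lambda g}{p-kg},\qquad w'=W(g)+O(c),\\
W(g)=\frac{ZD-k-kg}{p-kg}.
\end{gathered}
\]
The gap $g'$ reaches $D-1$ at $g=g_0\approx2.3493$. The increasing function $W$ reaches $D+k$ at $g=g_1\approx2.8773$, and $4.66<W<4.97$ on $[0,g_0]$. So from $\mathcal V\cap\{g>0\}$, type 1 cycles continue until one has started from $g\in[g_0,D-1)$.

A type 1 cycle multiplies the linear forms $X_2-X_1$ and $v=(1+D)X_1+X_2$ by $\Lambda$ and $p$. Its matrix is block triangular, so a third form $e=X_3-a_cX_1-b_cX_2$, with coefficients smooth in $c$, is multiplied by $c$. In the coordinates
\[
\xi=\frac{X_2-X_1}{v}=\frac{g}{2+D+g},\qquad \eta=\frac ev
\]
the cycle is $(\xi,\eta)\mapsto(\lambda\xi,c\eta/p)$. The range $g\in[g_0,D-1)$ becomes $I=[\xi_0,\lambda\xi_0)$, with $\xi_0\approx0.2801$. States in $\mathcal V\cap\{g>0\}$ need $n>15$ cycles to reach $I$. They therefore arrive in the strip
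\[
\mathcal S=\{\xi\in I,\ |\eta|\le c^2\}.
\]

We now follow the switch. One more type 1 cycle takes a point of $\mathcal S$ to $(1,1+g',w')$ with
\[
D\le1+g'<5.03<D+k .
\]
The next pulse of unit 1 thus triggers unit 2 at clock value $D$. Unit 3 fires at $D(1+h)$, where
\begin{equation}
h=\max\{0,\,(w'-D-k)/D\}<0.0058 .
\end{equation}
On \emph{branch 1}, where $w'\le D+k$, it is triggered together with unit 2. On \emph{branch 2} it fires by itself slightly later.

Divide all clock values by $D$ and relabel the units $(2,3,1)$ as $(1,2,3)$. Up to the $O(c)$ reset values, what follows is a cycle starting from $(1,1+h,Z/D)$. Including these values, it ends with
\begin{equation}
X_2-X_1=\Lambda h+\frac cD\big[\min(w',D+k)-1-g'\big].\label{eq:seed}
\end{equation}
The bracket is bounded below by a positive constant, by \eqref{eq:diff} and the bound on $g'$.

We claim that eight cycles of type 0, counting this first one, and one cycle of type 2 lead back to $\mathcal V$. It suffices to check strict inequalities at $c=0$. Put $S=X_1+X_2$. At \eqref{eq:ref}, a type 0 cycle multiplies
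\[
X_2-X_1,\qquad X_3+4S,\qquad \tfrac92S-X_3
\]
by $37$, $28$ and $45$, respectively. With $E=8+Z/D+4h$ and
\[
\zeta_j=\Big(\frac{45}{28}\Big)^{j}\,\frac{9-Z/D+9h/2}{E},
\]
after $j$ such cycles we have $S=\frac2{17}28^jE(1+\zeta_j)$ and
\[
\begin{gathered}
r:=\frac{X_3}{S}=\frac{9/2-4\zeta_j}{1+\zeta_j},\\
\delta:=\frac{X_2-X_1}{S}=\frac{17\,(37/28)^jh}{2E(1+\zeta_j)} .
\end{gathered}
\]
For $0\le h\le0.0058$ these formulas give $0<\zeta_j<0.182$ for $j\le7$, $0.222<\zeta_8<0.292$, and $\delta<0.023$ for $j\le8$. Hence $r>3.19$ for $j\le7$, and $2.57<r<2.96$ for $j=8$. When $\delta<0.023$, the conditions for type 0 hold if $r>3.07$, and those for type 2 hold if $2.56<r<3.01$.

In a type 0 cycle the return condition $X_1'>DT$ says that the new value of $w$ is below $Z/D$. This holds because $Z/D<9$ and the new value is at most $36(w-2)/(37-w)<w$ for $2<w<9$. The final cycle starts from $g<0.048$ and has $X_1'>30.7>DT$. It ends with $g<0.06$ and $4.69<w<4.97$. This proves the claim.

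Let $(\xi^+,\eta^+)$ be the resulting point of $\mathcal V$. By \eqref{eq:pair}, the last eight cycles multiply \eqref{eq:seed} by $\Lambda^8$. Therefore
\begin{equation}
\xi^+=\begin{cases}c\,\Phi_1(\xi,\eta;c)&\text{on branch 1},\\ \Phi_2(\xi,\eta;c)&\text{on branch 2}.\end{cases}\label{eq:global}
\end{equation}
On each branch, $\Phi_i$ and $\eta^+$ are linear fractional in $(\xi,\eta)$. They have a common denominator bounded away from zero and coefficients smooth at $c=0$. Moreover $\Phi_1\ge1/C$ and $\xi^+\ge(h+c)/C$.

For $c>0$ we obtain the switching map $F:\mathcal S\to\mathcal S$,
\begin{equation}
F(\xi,\eta)=\big(\lambda^n\xi^+,\,(c/p)^n\eta^+\big),\label{eq:F}
\end{equation}
where $n>15$ is determined by $\lambda^n\xi^+\in I$. Each type 1 cycle multiplies $v$ by $p$, and $X_1/v$ is bounded above and below. So the switch lasts
\begin{equation}
n\log_Zp+O(1)=t_*\ln(1/\xi^+)+O(1).\label{eq:time}
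\end{equation}
This proves all of (b) except the last assertion.

To see that $F$ is expanding, use $\theta=\log_\lambda(\xi/\xi_0)\in[0,1)$. The integer $n$ then acts as a reduction modulo one. Setting $\eta=c=0$ inside $\Phi_i$ gives the circle map
\begin{equation}
f_a(\theta)=\begin{cases}a+\log_\lambda(\Phi_1/\xi_0),&\theta\in J_1,\\ \log_\lambda(\Phi_2/\xi_0),&\theta\in J_2,\end{cases}
\end{equation}
taken modulo one. The intervals $J_1$ and $J_2$ meet at the point $\theta_1\approx0.795$ that corresponds to $g_1$. The reset strength survives only in $a=\log_\lambda c$ modulo one. Such singular limits are familiar from forced heteroclinic cycles and rank-one attractors \cite{Singular}.

On $J_1$, Eqs.~\eqref{eq:diff} and \eqref{eq:seed} show that $\Phi_1$ is proportional to $[\Lambda(D-1-g)+k]/(p-kg)$. Hence
\[
|f_a'|=\Big(\frac{37}{113.406-37g}-\frac1{30.962-g}\Big)\frac{g(6.038+g)}{6.038}.
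\]
Both factors have positive derivative, and their product exceeds $4.4$ at $g_0$.

On $J_2$, $\Phi_2$ is proportional to $h/v(h)$, where $v(h)$ is the final value of $v$. This value is affine in $h$. In terms of the state before the type 2 cycle it equals
\[
\frac{S}{2+g}\Big\{(2+D)p+\big[37-(2+D)(1+D)\big]g\Big\}.
\]
The bounds on $h$, $\zeta_8$ and $g$ give $v(h)<1.1\,v(0)$. So $d\ln\Phi_2/d\ln h=v(0)/v(h)>0.9$. Returning to the gap $g$ in $\mathcal S$, we have $h\propto(g-g_1)/(p-kg)$. Thus $d\ln h/dg>1/(D-1-g_1)>6.2$, while $dg/d\ln\xi>4.2$. Altogether $|f_a'|>23$ on $J_2$.

These bounds extend to $F$. Let $\mathcal L$ be the compact set of lines $\eta=L(\xi)$, with $L$ affine and $\sup_I|L|\le c^2$. On $L$ the map $F$ induces a map $F_L$ of $\theta$. Its branch intervals, again called $J_1$ and $J_2$, have endpoints that are Lipschitz in $(L,c)$. For small $c$ the weight $\omega=1/|F_L'|$ is monotone and at most $1/4$ on $J_1$. On $J_2$ it is at most $1/20$. It has at most one turning point there, since for a M\"obius map it has the form $\omega=c_1\xi+c_2+c_3/\xi$. Extended by zero to the real line, the two weights have total variations
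\begin{equation}
\operatorname{Var}(\omega1_{J_1})\le\tfrac12,\qquad \operatorname{Var}(\omega1_{J_2})\le\tfrac15 .\label{eq:var}
\end{equation}
The same holds for $f_a$.

Assign to each point the symbol $\sigma=(i,n)$, which lists its branch and its value of $n$. For fixed $c>0$ there are finitely many symbols. On a line, $\eta^+$ is an affine function of $\Phi_i$ whose coefficients are bounded and smooth in $L$. By \eqref{eq:F}, the points of $L$ with symbol $\sigma$ are thus mapped into a line $L_\sigma$. The size of $L_\sigma$ and its Lipschitz constant as a function of $L$ are both $O(c^{14})$. So $L\mapsto L_\sigma$ maps $\mathcal L$ into itself and contracts by at least one half.

Tangent vectors to lines in $\mathcal L$ are therefore stretched at least fourfold per switch in the coordinate $\theta$. With \eqref{eq:time}, every trajectory has a Lyapunov exponent of at least $\ln4/[t_*\ln(1/c)+C]$. This completes (b).

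At $c=0$, branch 1 has $\xi^+=0$ and leads exactly onto the orbit on which the former leader is the single unit. This gives $A_3\to A_1$, and symmetry gives the other links. All states in $\mathcal V$ with $g>0$ leave $\mathcal V$, so the $A_i$ are unstable attractors. Branch 2 leads back to $\mathcal S$ by $f_a|_{J_2}$. By \eqref{eq:var}, the image of Lebesgue measure on $J_2$ is a density on the circle with variation at most $1/5$. It is thus bounded by $|J_2|+1/10<1/3$. The points that take branch 2 for $j$ switches in succession have measure at most $3^{-j}$. This proves (a).

For (c) we use variation estimates in the manner of Refs.~\cite{LY}. Write $\|\rho\|=\var\rho+\|\rho\|_1$, where $\var$ is the variation on $[0,1)$. Let $P_{L,\sigma}\rho$ be the image of the part of $\rho$ that has symbol $\sigma$ on $L$. Define $P_{L,\bs}$ and $L_{\bs}$ for words $\bs$ by composition.

Before reduction modulo one, the image of $\rho1_{J_i}$ has total variation
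\begin{equation}
\operatorname{Var}(\rho\,\omega1_{J_i})\le\tfrac14\var_{J_i}\rho+\operatorname{Var}(\omega1_{J_i})\sup_{J_i}|\rho| .\label{eq:basic}
\end{equation}
Cutting it into unit intervals adds nothing to the sum of the $\var$'s. Since $\sup_{J_i}|\rho|\le\var_{J_i}\rho+\|\rho\|_1/|J_i|$, we get $\sum_\sigma\var P_{L,\sigma}\rho\le\frac34\var\rho+C\|\rho\|_1$. Iteration gives
\begin{equation}
\sum_{|\bs|=j}\|P_{L,\bs}\rho\|\le(3/4)^j\|\rho\|+C\|\rho\|_1 .\label{eq:LY}
\end{equation}

Let $\mathcal P_a$ be the transfer operator of $f_a$, and let $V$ denote variation on the circle. As $\sup|\rho-\int\rho|\le V(\rho)/2$, Eqs.~\eqref{eq:var} and \eqref{eq:basic} give
\[
V(\mathcal P_a\rho)\le\tfrac35V(\rho)+\tfrac7{10}\big|{\textstyle\int}\rho\,\big| .
\]
So $\mathcal P_a$ contracts differences of probability densities by the factor $3/5$. Its fixed density $\rho_a$ has $V(\rho_a)\le7/4$, and hence $1/8\le\rho_a\le15/8$.

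The maps $\Phi_i$ on a line are diffeomorphisms with derivatives bounded away from zero. They depend on $(L,c)$ in a Lipschitz way in the $C^2$ norm, down to $c=0$. A change of size $\epsilon$ in such a map or in its endpoints moves the image of $\rho$ by at most $C\epsilon\|\rho\|$ in $L^1$. The subsequent passage from $\Phi_i$ to $n$ and the new $\theta$ is independent of the line and cannot increase $L^1$ distances. Therefore
\begin{gather}
\sum_\sigma\|(P_{L,\sigma}-P_{L',\sigma})\rho\|_1\le C\sup|L-L'|\,\|\rho\|,\label{eq:P1}\\
\Big\|\sum_\sigma P_{L,\sigma}\rho-\mathcal P_a\rho\Big\|_1\le Cc\,\|\rho\| .\label{eq:P2}
\end{gather}

Let $\rho$ be a probability density of bounded variation and put $\rho_j=\sum_{|\bs|=j}P_{L,\bs}\rho$. For large $j$, Eqs.~\eqref{eq:LY} and \eqref{eq:P2} give $\|\rho_j\|\le C$ and $\|\rho_{j+1}-\mathcal P_a\rho_j\|_1\le Cc$. Thus $\|\rho_{j+m}-\rho_a\|_1\le C[mc+(3/5)^m]$. Taking $m$ of order $\ln(1/c)$,
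\begin{equation}
\limsup_{j\to\infty}\|\rho_j-\rho_a\|_1\le Cc\ln(1/c).\label{eq:close}
\end{equation}
The same argument, with $\|(\mathcal P_a-\mathcal P_{a'})\rho\|_1\le C|a-a'|\,\|\rho\|$, shows that $\rho_a$ is $L^1$-continuous in $a$.

These estimates yield a zero--one law. For a Borel set $\mathcal E$ of symbol sequences, let $m_L(\rho,\mathcal E)$ be the $\rho$-mass of the points of $L$ whose itinerary lies in $\mathcal E$. Replace the operators belonging to $L$ by those belonging to $L'$ one step at a time. At step $j$ the lines are within $2^{-j}\sup|L-L'|$ of each other, and later steps do not increase the summed $L^1$ norms. By \eqref{eq:LY} and \eqref{eq:P1},
\[
|m_L(\rho,\mathcal E)-m_{L'}(\rho,\mathcal E)|\le Cc^2\|\rho\| .
\]
If $\mathcal E$ is shift invariant, then
\[
m_L(\rho,\mathcal E)=\sum_{|\bs|=j}m_{L_{\bs}}(P_{L,\bs}\rho,\mathcal E).
\]
Replace each $L_{\bs}$ by the line $\eta=0$ and let $j\to\infty$. With \eqref{eq:LY} and \eqref{eq:close}, for small $c$,
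\[
|m_L(\rho,\mathcal E)-m_0(\rho_a,\mathcal E)|\le Cc\ln(1/c)<\tfrac14 .
\]
This holds for every $L$ and every probability density $\rho$ of bounded variation. Suppose $\mathcal E$ had positive measure on some line and its complement had positive measure on some line. Densities concentrated around Lebesgue density points would then give values of $m_L$ near $1$ and near $0$, which is impossible. So $\mathcal E$ has full measure on all lines or zero measure on all lines.

Next consider the dynamics of pairs $(\theta,L)$, starting from Lebesgue measure on the line $\eta=0$. By \eqref{eq:LY}, its $j$th image is bounded above by $d\theta\otimes\nu_j$, where $\nu_j$ is a measure on $\mathcal L$ of mass at most $C$. A weak limit $\hat\mu$ of the time averages therefore satisfies
\begin{equation}
\hat\mu\le d\theta\otimes\nu,\qquad \nu(\mathcal L)\le C .\label{eq:dom}
\end{equation}
The discontinuities of the dynamics meet each line in finitely many points. They are thus $\hat\mu$-null, and $\hat\mu$ is invariant. By Birkhoff's theorem every finite word has a frequency $\hat\mu$-almost everywhere, hence on a set of positive measure in some line. By the zero--one law, all word frequencies exist and take the same values almost everywhere on every line.

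Symbols determine the state. The last $m$ symbols fix the line to within $2^{-m}$. The points of $\mathcal S$ with a given symbol form a convex set. On it the new $\theta$ has a $\theta$-derivative of constant sign and modulus at least $4$, and an $\eta$-derivative at most $C/c$. Since the lines have slopes $O(c^2)$, two points with equal symbols on $L$ and $L'$ obey
\[
|\Delta\theta_{\rm new}|\ge3|\Delta\theta|-(C/c)\sup|L-L'| .
\]
So $m$ past and $m$ future symbols fix $\theta$ to within $3^{-m}+(C/c)2^{-m}$.

Consequently, for almost every point of every line, time averages equal $\hat\mu$-averages for all observables that are uniformly continuous on the domain of each symbol. In particular $\hat\mu$ is ergodic. Let $\mu_c$ be its image under $(\theta,L)\mapsto(\xi,L(\xi))$. The strip is a union of lines, and the passage from $\mathcal V\cap\{g>0\}$ to $\mathcal S$ is piecewise linear and nonsingular. By Fubini's theorem, $\mu_c$ describes almost every state in $\mathcal V$. A word of length $j$ occupies an interval of length at most $4^{-j}$ on each line. By \eqref{eq:dom} its probability is at most $C4^{-j}$, so the entropy is at least $\ln4$.

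It remains to derive \eqref{eq:law}. By \eqref{eq:close}, the $\theta$-marginal of $\hat\mu$ is within $o(1)$ of $\rho_a$ in $L^1$. By \eqref{eq:time}, a switch lasts $t_*\ln(1/c)+O(1)$ on branch 1. On branch 2 it lasts at most $C+C\ln(1/h)$, which has bounded mean by \eqref{eq:dom}. This gives the first formula with
\[
\pi(a)=\int_{J_1}\rho_a\,d\theta\ge1-\tfrac{15}8|J_2|>0.6 .
\]
The lines of $\mathcal L$ through an interior point of $\mathcal S$ span an open cone, and their images approach each other exponentially. They therefore share one growth rate, which is the largest Lyapunov exponent. Per switch it equals $\int\ln|F_L'|\,d\hat\mu$. The integrand tends to $\ln|f_a'|$ locally uniformly away from $\theta_1$. It has at most a logarithmic singularity at the branch point, so it is uniformly integrable by \eqref{eq:dom}. This gives the second formula with
\[
\gamma(a)=\int\ln|f_a'|\,\rho_a\,d\theta\ge\ln4 .
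\]
Both functions are continuous because $\rho_a$ is bounded and $L^1$-continuous in $a$. This completes the proof of (III).

In both examples a single pulse suffices to trigger the single unit. If the cluster is split, however slightly, this unit receives the later pulses after its reset. Its potential then jumps relative to $A_i$, although all spike times remain close. Discontinuities of the evolution are known in this model \cite{Broer}, and our notion of connection is insensitive to this one. Nor does it cause the chaos. On the trajectories in (b), no unit is ever triggered by simultaneous pulses. They would be unchanged if such pulses were processed one at a time, a convention under which the jump is absent.

In summary, lifting the non-invertibility of a network of unstable attractors need not produce heteroclinic switching. For concave rise functions and under \eqref{eq:mild}, a link can survive only if the active clusters of its target are already synchronized at its source. Links that violate this rule occur robustly for all $N\ge3$. In an open family of three-unit networks they give way to a strange attractor for every small $c>0$. As $c\to0$ its trajectories spend almost all their time near the spike patterns of the former attractors, because $\bar T$ diverges while each switch spends a bounded time with the gap above any fixed level. The four-unit result of Ref.~\cite{KT} is unaffected, but its extension to all networks is false. We have not determined what replaces the links in (II), nor shown that $\pi$ and $\gamma$ are non-constant.

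These findings matter when unstable attractors are used as a simplified model of heteroclinic switching, for instance in neural computation \cite{NT,NT2}. The graph of links alone does not reveal whether there is a heteroclinic counterpart. Result (I) supplies a test that needs only the cluster memberships. Among the five-unit transitions of Ref.~\cite{NT}, those between states with cluster sizes $(2,2,1)$ pass it, whereas those between states with sizes $(4,1)$ fail it. Where the test fails, an arbitrarily weak partial reset may by itself sustain irregular switching at a steady mean rate, without any noise.

\end{document}
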